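\documentclass[envcountsect,envcountsame]{llncs}
\usepackage{amsmath,amssymb,mathtools}
\newcommand{\E}{\mathbb{E}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\ar}{\hookrightarrow}
\newcommand{\arp}[1]{\xhookrightarrow{#1}}
\newcommand{\ms}[1]{\langle #1\rangle}
\newcommand{\one}{\mathbf{1}}

\title{Computing space-efficient online schedulers\\ for stochastically generated tasks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
One processor executes tasks of finitely many types. Each task spawns at most two
new tasks, with known rational probabilities, and the computation ends almost surely.
Br\'azdil, Esparza, Kiefer and Luttenberger asked how to compute online schedulers
that use space optimally. We show that exact optimization is intractable and that
approximate optimization is not. Deciding whether the probability of exceeding $k$
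units of space can be kept within a given threshold is EXPTIME-complete.
Approximating the least expected space within any additive constant is PSPACE-hard.
On the other hand, one can compute in polynomial time a fixed priority order on the
types that exceeds $O(k\log\ell)$ units with probability at most $1+1/\log_2\ell$
times the optimum for $k$ units, plus~$\varepsilon$. Here $\ell$ is the total bit length
of the system, $k$ and~$\varepsilon$. If the largest expected completion time $U$ of a type is
finite, a scheduler whose expected space is within a factor $O(\log\log(4U))$ of the
online optimum can be computed in polynomial time.
\end{abstract}

\section{Introduction}

We consider a processor working through a pool of tasks, where executing a task may
add new tasks to the pool. What a task adds is random, with a distribution that depends
only on its type. The rules
\[
X\arp{0.3}\ms{X,Y}\qquad X\arp{0.7}\emptyset\qquad
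Y\arp{0.4}\ms{Y,Y}\qquad Y\arp{0.1}\ms{X}\qquad Y\arp{0.5}\emptyset
\]
say, for example, that an $X$-task leaves behind an $X$-task and a $Y$-task with
probability $0.3$, and nothing otherwise. A \emph{scheduler} $\sigma$ decides which
task runs next. Its decisions do not affect the total number of tasks, but they do
affect the \emph{completion space} $S^\sigma$, the largest size that the pool ever has.

This model is due to Br\'azdil, Esparza, Kiefer and Luttenberger~\cite{BEKL10,BEKL12}.
It is meant for search procedures and multithreaded programs whose branching
statistics are known. They showed that Newton's method computes the distribution of the
completion space of the best \emph{offline} scheduler, which knows all random outcomes
in advance. For \emph{online} schedulers, which see only the past, they proved general
tail bounds and analyzed the light-first and depth-first heuristics. Their
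paper~\cite{BEKL10} closes by asking how optimal online schedulers can be computed and analyzed.

We address this question for the two measures of~\cite{BEKL10}, tail probabilities and
expectations. Let $\opt_k$ be the least value of $\Pr[S^\sigma>k]$ over all online schedulers.

We begin with lower bounds (Section~\ref{sec:hard}). Comparing $\opt_k$ with a given
number is EXPTIME-complete, and, unconditionally, no polynomial-time algorithm makes the
decisions of an optimal scheduler. The difficulty is not only one of precision. For every
constant~$c$ it is PSPACE-hard to tell whether $k$ units of space almost always
suffice or $k+c$ units are almost always needed.

Our main result (Section~\ref{sec:prio}) is that more space removes the difficulty,
and that a fixed priority order on the types is then enough. For every $k$ and $R$ we
construct such an order $\pi$ with
\[
\Pr[S^\pi>640\,Rk]\ \le\ (1+1/R)\,\opt_k+4^{-2^R}\,\E[T],
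\]
where $T$ is the total number of tasks. A variant covers systems with $\E[T]=\infty$.
The error is doubly exponentially small in~$R$, while the construction takes time
polynomial in the input and in~$2^R$. So a logarithmic $R$ makes the error negligible in
polynomial time. The constants are absolute, and the bound holds for every $k$, however
many types there are. For systems with finite expected completion times it yields an
approximation algorithm for the least expected space, with a ratio that is doubly logarithmic in
these times and hence logarithmic in the input size (Section~\ref{sec:exp}).

\emph{Related work.}
The closest work is~\cite{BEKL10} and its journal version~\cite{BEKL12}; the latter also
shows that minimizing the expected space can require infinite memory. We take from them
the product-form martingales that underlie both our algorithm and our first reduction.
Space-efficient scheduling of a known tree goes back at least to~\cite{SU70,Liu87};
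for unknown multithreaded computations see~\cite{BL99}.

Task systems are branching bandits in the sense of Weiss~\cite{Weiss88}. Priority rules
are optimal for such bandits under linear objectives~\cite{Klimov74,Weiss88,BN96}, and
there are index theorems for multiplicative rewards and exponential
utilities~\cite{Nash80,CG00,DPR07}. The inner loop of our algorithm is a multiplicative
version of the adaptive greedy algorithm of~\cite{Klimov74,BN96}, and our potentials
resemble Whittle's formula for the value of a bandit~\cite{Whittle80}. These theorems do not
cover a hard bound on the population. We reach it by running the greedy algorithm at a
sequence of exponential scales, each of which supplies the costs for the next. Known
approximation algorithms for bandits, such as~\cite{GKMR11}, maximize reward under a budget of
plays, and results on risk-sensitive queueing control, such as~\cite{AB14}, concern scaling limits.

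Papadimitriou and Tsitsiklis~\cite{PT99} proved EXPTIME-completeness for closed queueing
networks and PSPACE-hardness for restless bandits; see~\cite{MPUZ26} for recent hardness
results on parallel machines. Our model has a single server, waiting tasks do not change, and
tasks interact only through their total number. The game in our second reduction is
related in spirit to the disjunctive sums of Morris~\cite{Morris81}.

\emph{Structure of the paper.}
Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:hard} treats optimal online
schedulers, Section~\ref{sec:prio} priority schedulers, and Section~\ref{sec:exp}
expectations. Section~\ref{sec:concl} lists what remains open. The main text gives proof
sketches, and the appendix gives complete proofs.

\section{Preliminaries}\label{sec:prelim}

Multisets over a finite set $\Gamma$ are written in angular brackets and identified with
vectors $z\in\mathbb N^\Gamma$; the size of $z$ is~$|z|$. For a positive vector $v$ put
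$v^z=\prod_X v_X^{z_X}$. We write $x^+=\max(x,0)$ and $x^-=\max(-x,0)$. These operations,
as well as quotients, roots and inequalities, apply to vectors componentwise.

\begin{definition}[\cite{BEKL10}]
A \emph{task system} $\Delta$ consists of a finite set $\Gamma$ of types, an initial
type~$X_0$, and rules $X\arp{p}\alpha$, where $\alpha$ is a multiset of at most two types.
The probabilities $p$ of the rules of each type are positive and sum to~$1$.
\end{definition}

Starting from a root of type $X$ and choosing a rule independently at every node gives a
random \emph{family tree}. Its nodes are the \emph{tasks}, and its size $T_X$ is the
\emph{completion time} of~$X$. We put $T=T_{X_0}$.

\emph{Assumptions.}
As in~\cite{BEKL10}, every $T_X$ is almost surely finite, and types that are unreachable from
$X_0$ are deleted. Probabilities are rationals written in binary, and $|\Delta|$ is the bit length
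of~$\Delta$. The system is \emph{subcritical} if all $\E[T_X]$ are finite, and
\emph{critical} otherwise.

\emph{Schedulers.}
The pool initially contains the root, of type~$X_0$. A step replaces one task of the pool by its
children. An \emph{online scheduler} chooses this task as a function of the part of the tree
revealed so far. A \emph{priority scheduler} is given by a total order on~$\Gamma$. It
executes a task of the first type present, taking the lexicographically least node if there
are several.

\emph{Time and space.}
$S^\sigma$ is the maximal pool size under~$\sigma$, and
$\opt_k=\inf_\sigma\Pr[S^\sigma>k]$ for $k\ge1$, where $\sigma$ ranges over online schedulers. Let
$\tau=\tau^\sigma_k$ be the number of steps until the pool is empty or has size $k+1$. The latter
event is an \emph{overflow}.

\begin{proposition}\label{prop:tau}
Every online scheduler satisfies $\E[\tau]\le\E[T]$ and
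$\E[\tau]\le k^2\,2^{\mathrm{poly}(|\Delta|)}$.
\end{proposition}

\emph{Drift.}
Let $f_X(v)=\sum_{X\arp{p}\alpha}p\,v^\alpha$ and $d_X(v)=f_X(v)-v_X$. If an online scheduler
executes an $X$-task in a pool with type multiset~$z$, then the next pool $z'$ satisfies,
conditionally on the past,
\begin{equation}\label{eq:drift}
\E[v^{z'}]-v^z=v^{z-\ms X}\,d_X(v).
\end{equation}
We call such a conditional expected increment a \emph{drift}. Since $\E[\tau]<\infty$, the
expected change of any function of the pool during the first $\tau$ steps is the expected sum of
its drifts.

\section{Optimal Online Schedulers}\label{sec:hard}

The pools of size at most $k+1$ form a Markov decision process with at most
$(k+2)^{|\Gamma|}$ states. By the standard theory, $\opt_k$ is attained and can be computed by
linear programming in exponential time, even for binary~$k$. There is a matching lower bound.

\begin{theorem}\label{thm:exptime}
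Given $\Delta$, $k$ and a rational $q$, it is EXPTIME-complete to decide whether
$\opt_k\le q$. Hardness holds for subcritical systems and unary~$k$.
\end{theorem}
\emph{Proof sketch.}
We use heavy and light types such that $2$ raised to the number of heavy tasks is a
martingale under every online scheduler. Then $\opt_k\ge1/(2^{k+1}-1)$, with equality iff some
scheduler never overflows while a light task is present. This safety condition lets us prescribe
the pool sizes at which a type may be executed. We use it to make the scheduler keep the tape
of an alternating machine in the pool and update it correctly. \qed

\begin{corollary}\label{cor:noalg}
No polynomial-time algorithm, given $\Delta$, a unary $k$ and the history of an execution, returns
the choices of a scheduler that attains $\opt_k$.
\end{corollary}

The instances behind Theorem~\ref{thm:exptime} are separated by tiny differences in probability. A second
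construction gives an almost maximal gap.

\begin{theorem}\label{thm:gap}
Fix an integer $c\ge1$. Given a subcritical $\Delta$ and a unary $k\ge c$, it is PSPACE-hard to distinguish
the following cases.
\begin{itemize}
\item[(i)] Some online $\sigma$ has $\E[(S^\sigma-k)^+]\le2^{-k}$. In particular, $\opt_k\le2^{-k}$.
\item[(ii)] Every online $\sigma$ has $\Pr[S^\sigma\ge k+c]\ge1-2^{-k}$.
\end{itemize}
\end{theorem}
\emph{Proof sketch.}
If all binary rules are rare, the order of magnitude of the overflow probability is the value
of a finite game in which an adversary chooses the rules. This game can encode a quantified
Boolean formula. Repetition turns a difference in magnitude into one unit of space, and
nesting the construction $c$ times gives $c$ units. \qed

\section{Priority Schedulers}\label{sec:prio}

The following theorem is our main result. It applies to critical and subcritical systems alike.
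We have not tried to optimize the constant.

\begin{theorem}\label{thm:main}
Given $\Delta$ and integers $k,R\ge1$, one can compute, in time polynomial in $|\Delta|$,
$\log k$ and $2^R$, a priority scheduler $\pi$ such that for every online scheduler~$\sigma$
\[
\Pr[S^\pi>640\,Rk]\ \le\ (1+1/R)\Pr[S^\sigma>k]+4^{-2^R}\,\E[\tau^\sigma_k].
\]
\end{theorem}

Choosing $R$ according to Proposition~\ref{prop:tau} gives:

\begin{corollary}\label{cor:main}
Let $\Delta$, $k$ and $\varepsilon\in(0,1)$ have total bit length~$\ell$. In polynomial time one
can compute a number $R$ with $\log_2\ell\le R=O(\log\ell)$ and a priority scheduler $\pi$ with
\[
\Pr[S^\pi>640\,Rk]\le(1+1/R)\,\opt_k+\varepsilon .
\]
If $\Delta$ is subcritical, one may instead take $R=\lceil\log_2\log_2(4\,\E[T]/\varepsilon)\rceil$.
\end{corollary}

\begin{example}
The light-first heuristic of~\cite{BEKL10}, in the version that prefers types of small expected
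completion time, can lose a factor $\Omega(\log\E[T])$. Take the initial type $Z_n$ and, for
$1\le j\le n$, the rules
\[
Z_j\arp{1}\ms{Z_{j-1},Y_j},\qquad Y_j\arp{8^{-j}}\ms{Z_0},\qquad Z_0\arp{16^{-n}}\ms{Z_0,Z_0}.
\]
The remaining probability goes to $Y_j\ar\ms{Y_j}$ and $Z_0\ar\emptyset$. Then
$\E[T_{Z_{j-1}}]<8^j<\E[T_{Y_j}]$, so light-first always stores $n+1$ tasks. Finishing each $Y_j$
before starting $Z_{j-1}$ shows that $\opt_2\le(n+1)16^{-n}$.
\end{example}

\subsection{Computing the Priorities}\label{sec:alg}

For $0\le i\le R$ put
\[
\lambda_i=\Bigl(1+\frac1{k+1}\Bigr)^{2^i},\qquad b_i=4^{2^i},\qquad\text{so that}\qquad
2^{2^i}\le\lambda_i^{k+1}\le b_i .
\]
The algorithm builds a list $A$ of \emph{ranked} types. It works with the numerical tolerance
$\xi=\frac12b_R^{-641R}$, which may be read as $0$ at first. It calls a routine $\mathrm{Lower}(A,v)$
on vectors $v\ge\one$ whose values $d_X(v)$, $X\in A$, are nonpositive up to rounding. The
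routine returns a vector $h$ with
\begin{equation}\label{eq:lower}
\one\le h\le v,\qquad h_X=v_X\ \ (X\notin A),\qquad |d_X(h)|\le\xi\ \ (X\in A).
\end{equation}
Appendix~\ref{app:num} implements it by convex minimization.

Start with $A$ empty and $g=\lambda_R\one$. For $i=R,R-1,\dots,1$ perform the following \emph{round}.
\begin{enumerate}
\item Put $a=d(g)^+$, $\Theta=2b_i^2$, $h_1=\mathrm{Lower}(A,g)$ and $j=1$.
\item (\emph{Stage $j$.}) Let $c_j\ge0$ be the largest number such that
\begin{equation}\label{eq:greedy}
\sum_{l=1}^jc_l\le\Theta\qquad\text{and}\qquad
a_X+\sum_{l=1}^jc_l\,d_X(h_l)\ge0\quad\text{for all }X\notin A .
\end{equation}
\item If $\sum_{l=1}^jc_l<\Theta$, then some $X\notin A$ has $d_X(h_j)<0$ and equality
in~\eqref{eq:greedy}. Append one such $X$ to~$A$, put $h_{j+1}=\mathrm{Lower}(A,h_j)$, increase $j$, and
return to step~2.
\item Otherwise put $m=j$ and $h=h_m$, and end the round by replacing $g$ with $\sqrt h$.
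\end{enumerate}
The priority order $\pi$ is the final list~$A$, followed by the unranked types in any order.

Intuitively, round $i$ measures a pool of size $s$ by $\lambda_i^s$. The entry $(h_j)_X$ stands for the
expected measure of what remains of an $X$-task once all its ranked tasks have been executed. The number $a_X$ is
a cost of executing~$X$, and $X$ is ranked as soon as its accumulated reduction of the measure repays that cost.

\subsection{Tail Bounds for Priority Schedulers}

\emph{Proof sketch of Theorem~\ref{thm:main}.}
Let $g^{(i)}$ and $h^{(i)}$ be the vectors $g$ and $h$ of round~$i$, and let $g^{(0)}$ be the final value of~$g$.
We have $g^{(R)}=\lambda_R\one$, $g^{(i-1)}=\sqrt{h^{(i)}}$ and $\lambda_{i-1}=\sqrt{\lambda_i}$. So the size of
any pool telescopes:
\begin{equation}\label{eq:tele}
|z|=\sum_{i=1}^R\log_{\lambda_i}\bigl(g^{(i)}/h^{(i)}\bigr)^z+\log_{\lambda_0}\bigl(g^{(0)}\bigr)^z .
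\end{equation}
The inequalities~\eqref{eq:greedy} give a potential that constrains every online
scheduler~$\sigma$. It shows that the expected round-$i$ cost paid by $\sigma$ before overflow is at
most $2b_i^2$ times its overflow probability, up to the error term of the theorem. Thus each round
takes the square root of the factor in this bound. If $\sigma$ does not overflow, it pays for the whole
tree, and this total does not depend on the order of execution. Hence the bound carries over to~$\pi$.

The equalities in step~3 give a second potential, which is valid for~$\pi$. It keeps
$(g^{(i)}/h^{(i)})^z$ below a fixed polynomial in $b_i$ and~$R$. Since
$\log_{\lambda_i}b_i\le4k$, the sum in~\eqref{eq:tele} is $O(Rk)$. The last term is bounded by a
simpler argument of the same kind. \qed

\section{Expectations}\label{sec:exp}

In a critical system every online scheduler has infinite expected space~\cite{BEKL10}. So let $\Delta$ be
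subcritical, and put $U=\max_X\E[T_X]$ and $\mathrm{OPT}=\inf_\sigma\E[S^\sigma]$, where $\sigma$
ranges over online schedulers.

\emph{Optimal Online Schedulers.}
In case~(i) of Theorem~\ref{thm:gap} we have $\mathrm{OPT}\le k+1$. In case~(ii) we have
$\mathrm{OPT}\ge(k+c)(1-2^{-k})\ge k+c-1$. Since $c$ is arbitrary, this proves:

\begin{corollary}
For subcritical systems it is PSPACE-hard to approximate $\mathrm{OPT}$ within any fixed additive constant.
\end{corollary}

\emph{Approximately Optimal Schedulers.}
Combining several priority orders gives a multiplicative approximation.

\begin{theorem}\label{thm:exp}
Given a subcritical $\Delta$, one can compute in polynomial time an online scheduler $\pi^*$ with
\[
\E[S^{\pi^*}]\le C\log_2\log_2(4U)\cdot\mathrm{OPT},
\]
where $C$ is an absolute constant. In particular, the ratio is $O(\log|\Delta|)$. The scheduler is
specified by $O(\log(2U))$ priority orders and thresholds.
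\end{theorem}
\emph{Proof sketch.}
Apply Theorem~\ref{thm:main} for $k=1,2,4,\dots$ Whenever an order exceeds its space allowance, hand its
pending tasks, one at a time, to the next order. The allowances form a geometric series. \qed

\section{Conclusions}\label{sec:concl}

For one processor and almost surely terminating task systems, optimal online scheduling
cannot be done in polynomial time. With a logarithmic factor more space, however, a fixed priority order
computed in polynomial time nearly matches the optimal overflow probability. A gap remains between
our additive lower bound and our multiplicative upper bound. In particular, we do not know whether a constant
factor can be achieved in polynomial time, nor whether the exact comparison of $\mathrm{OPT}$ with a rational
number is decidable.

\appendix

\section{Proofs of Section~\ref{sec:prelim}}

\subsection{Proof of Proposition~\ref{prop:tau}}

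Clearly $\tau\le T$. From each of the finitely many pools of size at most~$k$, the number of steps
to completion is almost surely finite and does not depend on the scheduler. Hence $\tau$ has a geometric tail.

Let $x$ be the row vector of the expected numbers of executions of each type in the first $\tau$ steps.
Let $M_{XY}$ be the expected number of $Y$-children of an $X$-task. Every executed task is the root or a child
of an executed task, so $x\le\ms{X_0}+xM$. The spectral radius of $M$ is at most~$1$~\cite{BEKL10}.

Let $K$ be an irreducible diagonal block of $M$ with spectral radius~$1$. Let $u$ be its positive right
eigenvector, scaled to maximum~$1$ and extended by zero. Then $Mu\ge u$, and
$u\ge p_{\min}^{|\Gamma|}$ on~$K$, where $p_{\min}$ is the least rule probability. Some type $X_K\in K$
has a rule with two children in~$K$, since otherwise the block would be stochastic and its tasks would never
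complete. For $v=\one+u/(k+1)$, expanding $f$ at $\one$ gives $d(v)\ge0$ and
$d_{X_K}(v)\ge p_{\min}^{2|\Gamma|+1}/(k+1)^2$. Since $1\le v^z\le3$ up to time~$\tau$,
identity~\eqref{eq:drift} gives $x_{X_K}\le3(k+1)^2p_{\min}^{-2|\Gamma|-1}$.

Obtain $M'$ from $M$ by setting row $X_K$ to zero for every such~$K$. By Perron--Frobenius theory, $M'$ has spectral
radius below~$1$. So $(I-M')^{-1}$ is nonnegative, and its entries are at most
$2^{\mathrm{poly}(|\Delta|)}$ by Cramer's rule. Every entry of $x(I-M')$ is at most
$1+2\sum_Kx_{X_K}$, and the claim follows. \qed

\section{Proofs of Section~\ref{sec:hard}}

\subsection{Proof of Theorem~\ref{thm:exptime}}

Membership in EXPTIME was shown before the theorem.

\emph{The flip game.}
There are $n$ bits, initially~$0$, and a finite set of instructions with an initial one~$e_0$. Each
instruction $e$ carries a claim ``bit $i$ has value~$\beta$'' and a nonempty set $\mathrm{next}(e)$ of pairs of
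instructions. The two members of a pair may coincide. If the claim of the current instruction is false, Eve loses.
Otherwise the bit is flipped, Adam chooses a pair in $\mathrm{next}(e)$, and Eve chooses a member of this pair as the next
instruction. Eve wins infinite plays.

Deciding the winner is EXPTIME-hard, because the game simulates halting alternating polynomial-space machines
with a binary tape, and these accept exactly EXPTIME~\cite{CKS81}. Use one bit per cell and one spare bit. Record
the state, the head position and the value of the spare bit in the name of the instruction, and write the input by initial
flips. To read a cell, offer Eve both claims about it; then flip it again if the symbol to be written requires this. For
existential and universal moves, let Eve or Adam choose between instructions that flip the spare bit. On
acceptance flip the spare bit forever, and on rejection make a false claim about it.

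We add an \emph{audit}: a cycle of new instructions that runs through the bits $1,\dots,n$ forever and
offers Eve both claims about each. Adam may enter it after any old instruction. This does not change the winner.

\emph{The task system.}
Put $k=6n+2$ and $I=\{2n+2,\dots,k-1\}$. Split $I$ into $n$ blocks of four consecutive numbers. If block $i$
starts at~$s_i$, put
\[
P_{i,0}=\{s_i,s_i+3\},\qquad P_{i,1}=\{s_i+1,s_i+2\}.
\]
The \emph{code} of a bit vector $(\beta_i)$ is $\bigcup_iP_{i,\beta_i}$. All codes have the same sum~$\Sigma_0$.
Let $e$ claim that bit $i$ has value~$\beta$. For $s\in P_{i,\beta}$ let $e[s]$ be the element of
$P_{i,1-\beta}$ adjacent to~$s$, and for all other $s\in I$ let $e[s]=s$.

The \emph{light} types are $L_1,\dots,L_{k+1}$, with the deterministic rules $L_1\ar\emptyset$ and
$L_{j+1}\ar\ms{L_j,L_j}$. The tree of $L_j$ is complete with $j$ levels, so the least space in which it can be executed
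is~$j$~\cite{BEKL10}. Each \emph{heavy} type $X$ has a \emph{limit} $\mathrm{lim}(X)$ and the following \emph{program rules}.
\[
\begin{array}{l@{\qquad}l@{\qquad}l}
\text{type}&\text{limit}&\text{right-hand sides of program rules}\\\hline
N&k&\text{none}\\
F&0&\text{none}\\
B_s\ \ (s\in I)&s&\text{none}\\
D&k&\ms{F,F}\\
Q_{e,s}\ \ (s\in I)&2n+1\text{ if }s=2n+2,\text{ else }k&\ms{Q_{e,s+1},B_{e[s]}}\\
Q_{e,k}&k&\ms{C_{e'},C_{e''}}\text{ for }\{e',e''\}\in\mathrm{next}(e)\\
C_e&k&\ms{Q_{e,2n+2},D}
\end{array}
\]
We call a $B_s$-task a \emph{token} of value~$s$. The initial type starts a chain of $2n$ further heavy types of
limit~$k$. Their program rules emit the tokens of the all-zero code one by one and end in $Q_{e_0,2n+2}$. Tasks of
this chain and of the types $Q$ and $C$ are \emph{control} tasks.

Every heavy $X$ also has the rules $X\ar\emptyset$, $X\ar\ms{L_{k+1-\mathrm{lim}(X)}}$ and $X\ar\ms{N,N}$.
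The first two have probability $1/3$ each, and the binary rules of $X$ share the remaining $1/3$ equally. A heavy task
has $2/3$ heavy children on average, so the system is subcritical.

Let $w$ be $2$ on heavy types and $1$ on light types. Then $d(w)=0$. So for $p=\Pr[S^\sigma>k]$ and the pool $z_\tau$ at time~$\tau$,
\[
2=\E[w^{z_\tau}]\le1-p+2^{k+1}p .
\]
Equality holds iff every overflow that can occur under $\sigma$ has only heavy tasks in the pool. Call such
overflows, and such schedulers, \emph{clean}. Then $\opt_k\le1/(2^{k+1}-1)$ iff a clean scheduler exists. We show that this
holds iff Eve wins.

\emph{If Eve wins, there is a clean scheduler.}
The scheduler will execute a heavy task only when the pool size is at most its limit. If a non-program rule fires, it
completes the offspring at once, always dealing with light tasks first. By the choice of the index
$k+1-\mathrm{lim}(X)$, light tasks then cause no overflow. So a non-program rule either deletes the task or leads to a clean overflow.

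The \emph{cycle} for an instruction $e$ starts with $Q_{e,2n+2}$ and the $2n$ tokens of the current code. The scheduler
executes $Q_{e,2n+2},\dots,Q_{e,k}$. The pool now has size $k$ and contains two $C$-tasks. The scheduler executes the one
that Eve rejects; it is deleted, or there is a clean overflow. Executing the other one restores size~$k$. The scheduler then
executes~$D$, which again is deleted or overflows cleanly. Finally it executes $B_s$ at size~$s$, for
$s=k-1,\dots,2n+2$. These tokens are present because the claim of $e$ is true, and the tokens that remain form the updated code.

It may happen that the only control task is deleted. Then only tokens remain, and the scheduler executes them in reverse
order of creation. The token emitted by $Q_{e,s}$ in the current cycle is executed at size $s-1\le e[s]$. All other
tokens are executed at sizes at most~$2n$. So all limits are respected. The initial chain is treated in the same way.

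\emph{If Adam wins, there is no clean scheduler.}
Suppose that $\sigma$ is clean. Every finite sequence of rule outcomes has positive probability, so we may choose the
outcomes. Before an overflow, the following hold for pools consisting of heavy tasks.

(a) \emph{$\sigma$ never executes $X$ at a size above $\mathrm{lim}(X)$.} Otherwise let $X$ produce
$L_{k+1-\mathrm{lim}(X)}$, and let every heavy task executed later produce $\ms{N,N}$. At least $\mathrm{lim}(X)$
heavy tasks stay in the pool, so the light tree cannot be finished without an overflow. Every heavy step enlarges the pool, so an
overflow does occur, and a light task is present when it does.

(b) \emph{No pool of size below $k$ contains~$D$.} Otherwise let this $D$ produce $\ms{F,F}$ and delete all other executed
tasks. Then $\sigma$ eventually executes an~$F$, contrary to~(a).

Now choose outcomes as follows. Tokens, $D$-tasks, and the first executed task of each pair of $C$-tasks are deleted.
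All other control tasks fire program rules, with the pairs chosen by Adam. By~(a), $Q_{e,2n+2}$ is executed at size at most
$2n+1$. Hence the size stays at most $k$ until $D$ appears, and by~(b) it equals $k$ at that moment. So the cycle starts
at size exactly $2n+1$, and no token is executed before $D$ appears. By (a) and~(b), $\sigma$ next executes~$D$. By~(a), it then
executes, for $s=k-1,\dots,2n+2$, a token of value at least~$s$. Thus the cycles go on forever. They define a sequence of
instructions in which $\sigma$ makes Eve's choices.

Let $Z$ be the multiset of the $2n$ token values at the start of a cycle, and let $\Sigma$ be its sum. A cycle adds values of total
$\sum_{s\in I}s$ and removes values of at least that total. So $\Sigma$ never increases, and it stays the same only if the removed
values are exactly~$I$. Call the cycle \emph{exact} in that case. A cycle claiming that bit $i$ is $\beta$ creates no value in
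$P_{i,\beta}$. So if it is exact, then $P_{i,\beta}\subseteq Z$, and its effect is to replace $P_{i,\beta}$ by $P_{i,1-\beta}$.

As long as all cycles are exact, $Z$ is the code of the current bits and all claims are true. Therefore Adam's winning strategy
forces an inexact cycle, after which $\Sigma<\Sigma_0$ forever. Let Adam then enter the audit, if he has not done so already. Since
$\Sigma\ge0$, only finitely many cycles are inexact, so eventually $n$ consecutive audit cycles are exact. After them $Z$ contains
$P_{i,0}$ or $P_{i,1}$ for every~$i$. As $|Z|=2n$, it is a code, and $\Sigma=\Sigma_0$. This is a contradiction. \qed

\subsection{Proof of Corollary~\ref{cor:noalg}}

Take an EXPTIME-complete language and an input word. Build a flip game in which, after one flip of a fresh bit, Eve chooses between the
game for membership and the game for non-membership. She wins, so every optimal scheduler is clean. By the argument just given, a
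clean scheduler must choose the game that Eve wins. Under the outcomes used there, this choice is made within $O(n)$ steps. A
polynomial-time algorithm for the choices would therefore give $\mathrm{P}=\mathrm{EXPTIME}$, contrary to the time hierarchy theorem. \qed

\subsection{Proof of Theorem~\ref{thm:gap}}

An \emph{expansion game} has finitely many types, one of them initial. Every type has one or more rules $X\ar\ms{Y,Z}$, each with a
nonnegative integer reward. In each of $\kappa$ moves Eve picks a task of the pool and Adam picks a rule for it. Eve wins if the total
reward is at least~$\rho$, where $\rho\ge1$. All numbers are written in unary.

\begin{lemma}\label{lem:game}
Deciding the winner of an expansion game is PSPACE-hard.
\end{lemma}
\begin{proof}
Take a quantified Boolean formula with variables $x_1,\dots,x_n$, quantified in this order, and clauses $C_1,\dots,C_m$. Let $e_i$ be
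the number of existential variables among $x_1,\dots,x_i$, with $e_0=0$. Put $\theta_{i+1}=1+i+2e_i$ for $0\le i\le n$, and
\[
\kappa=\theta_{n+1}+3m,\quad u=(2n+1)m+1,\quad W=(2n^2+1)u,\quad \rho=W+m+1+u\sum_{i=1}^ne_i .
\]
There is a filler type with the rule $N\ar\ms{N,N}$, and $X\ar Y$ abbreviates $X\ar\ms{Y,N}$. A \emph{chain} is a sequence of types
linked by such rules and ending in~$N$. Rewards are $0$ unless stated. The initial type is~$M_1$.
\begin{itemize}
\item If $x_i$ is universal, then $M_i\ar\ms{M_{i+1},F_y}$ for both literals $y$ of~$x_i$.
\item If $x_i$ is existential, then $M_i\ar\ms{M_i',P_{x_i}}$ and $M_i'\ar\ms{M_{i+1},P_{\neg x_i}}$. For both
literals $y$ of $x_i$ there is a rule $P_y\ar F_y$ with reward $(n+1-i)u$.
\item $M_{n+1}\ar G_j$ for $1\le j\le m$, where $G_j$ starts a chain that pays $W+j$ in its $j$-th move.
\item $F_y$ starts a chain whose first $s$ moves pay in total
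\[\max\bigl(\{0\}\cup\{m+1-j: y\in C_j,\ 3m-j\le s\}\bigr).\]
\item $M_i$ has the \emph{deadline} $\theta_i$, and the types $P_y$ of $x_i$ have the deadline $\theta_i+2$. A type with deadline $\theta$ has one
more rule, leading to a chain that pays $\rho$ in its $(\kappa-\theta)$-th move.
\end{itemize}
If a task is picked by its deadline, then Adam loses by using the last rule. If it is picked later, that rule makes it worthless.

Suppose the formula is true. Eve picks $M_i$ in move~$\theta_i$. If $x_i$ is existential, she continues with $M_i'$ and with the $P_y$ of her winning
value. After Adam has chosen $G_j$, she spends $j$ moves on it and $3m-j$ moves on the chain of a true literal of~$C_j$. She collects at least~$\rho$.

Suppose the formula is false. Adam uses the deadline rule exactly on late tasks. As long as Eve's moves have the form above, up to the order of $M_i'$
and~$P_y$, he follows a falsifying strategy and finally picks a false clause~$C_j$. Assume that Eve collects~$\rho$. The tasks $P_y$ and $F_y$ pay less
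than $W$ altogether, so she completes some $G_j$, and all $M_i$ are on time.

Let $n_i$ count the $P$-tasks of $x_1,\dots,x_i$ that are on time. The tasks $M$ and $M'$ up to $M_{i+1}$ take $1+i+e_i$ of the first
$\theta_{i+1}$ moves, so $n_i\le e_i$. The $P$-tasks pay $u\sum_in_i$, while $j$ and the rewards of the $F$-chains add up to less than~$u$. Hence
$n_i=e_i$ for all~$i$. This forces the first $\theta_{n+1}$ moves to have the form above. So $C_j$ is false, and only the chains of true literals are available.
At most $3m-j$ moves remain for them. A chain needs at least $2m$ moves to pay, so only one of them pays, and it pays at most $m-j$. The total is at most $\rho-1$,
a contradiction. \qed
\end{proof}

Fix such a game, with at most $D$ rules per type, and put $k_c=1+c\kappa$. By induction on $c\ge0$ we construct, for any rational
$\gamma\in(0,1)$, a subcritical system with two properties:
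\begin{itemize}
\item if Eve wins, then some online $\sigma$ has $\E[(S^\sigma-k_c)^+]\le\gamma$;
\item if Adam wins, then every online $\sigma$ has $\Pr[S^\sigma\ge k_c+c]\ge1-\gamma$.
\end{itemize}
The theorem follows by taking $\gamma=2^{-k_c}$. For $c=0$ use a single task without children. For the step from $c$ to $c+1$ put
$s=k_{c+1}+c+1$ and
\begin{gather*}
\beta=\frac{\gamma^3}{160s^2(4D)^{\kappa+1}},\qquad \alpha=\beta^\rho,\qquad q=\tfrac12\alpha^\kappa\beta^{\rho-1},\\
n_0=\Bigl\lceil\frac{2s}{\gamma q}\Bigr\rceil,\qquad \nu=\frac{2sn_0}\gamma\le\frac{8s^2}{\gamma^2q},\qquad \gamma'=\frac\gamma{4\nu}.
\end{gather*}
Let $Z$ be the initial type of a disjoint system constructed for $c$ and~$\gamma'$. Give each game rule of reward $r$ the probability
$\alpha\beta^r$, and give the remaining probability of each game type $X$ to the rule $X\ar\ms Z$. The new initial type $Y$ has the rules
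$Y\arp{1-1/\nu}\ms{Y,M_1}$ and $Y\arp{1/\nu}\emptyset$. Call the subtree of each such $M_1$ a \emph{trial}, and call the firing of a game rule a
\emph{split}. Since $4D\alpha\le1/2$, the system is subcritical. On average there are at most $\nu$ trials and at most $2\nu$ copies of the
inner system. Bit lengths grow by a polynomial factor per level, so for fixed $c$ the construction takes polynomial time.

\emph{Eve wins.}
Finish each trial before returning to~$Y$, and finish each $Z$ at once with the inner scheduler. Within a trial follow Eve's strategy as long as only splits have
occurred. Let $H$ be the largest number of pending tasks of a trial, with a running copy of the inner system counted as one task. Let $V$ be the number of splits in the trial. Then
\[
(H-\kappa)^+\le\one[\text{the first $\kappa$ steps are splits}]+2(V-\kappa)^+ .
\]
The event in brackets has probability at most $D^\kappa\alpha^\kappa\beta^\rho$. There are at most $4^j$ binary trees with $j$ nodes, so
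$\Pr[V\ge j]\le(4D\alpha)^j$. Hence
\[
\E[(H-\kappa)^+]\le5(4D)^{\kappa+1}\alpha^\kappa\beta^\rho=10(4D)^{\kappa+1}\beta q\le\gamma/(2\nu).
\]
Now $(S^\sigma-k_{c+1})^+$ is at most the sum of $(H-\kappa)^+$ over all trials, plus the sum of the excesses over $k_c$ of all inner copies. Its expectation is
therefore at most $\gamma/2+2\nu\gamma'=\gamma$.

\emph{Adam wins.}
Consider one trial in isolation, under any online scheduler. With probability at least $\alpha^\kappa\beta^{\rho-1}$ its first $\kappa$ steps follow Adam's
strategy and leave $\kappa+1$ tasks. Once the rest of a tree is fixed, an online scheduler induces an online scheduler on a subtree. So, with conditional probability at least
$1-(\kappa+1)(D\alpha+\gamma')\ge1/2$, each of these tasks turns into a $Z$ whose subtree at some time has at least $k_c+c$ pending tasks. When this first happens, the other
$\kappa$ subtrees are unfinished. Hence, with probability at least~$q$, the trial becomes \emph{large}, meaning that it has at least $\kappa+k_c+c=s-1$ pending tasks at some time.

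Now consider the whole system. With probability at least $1-sn_0/\nu=1-\gamma/2$ there are at least $sn_0$ trials. Divide the first $sn_0$ of them into $s$ batches of size~$n_0$.
Assign to each trial the maximal probability that, continued in isolation from its present pool, it ends without becoming large. Assign $0$ if it has already been large, and treat
a trial not yet generated as the pool $\ms{M_1}$. A step changes at most one of these numbers, and does not increase it in expectation. So their product over a batch is a supermartingale.
Thus a given batch is generated in full and has no large trial with probability at most $(1-q)^{n_0}\le\gamma/(2s)$.

With probability at least $1-\gamma$, then, there are $s$ large trials. If one of them becomes large while a $Y$-task is pending, the pool has size at least~$s$. Otherwise all $s$ of them are
unfinished when the last $Y$-task is executed, and again the pool has size at least~$s$. \qed

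\section{Proofs of Section~\ref{sec:prio}}

\subsection{Running Time}\label{app:num}

In round $i$ we store every vector by its componentwise $2^i$-th root, which we keep rational. The square root in step~4 is then exact. By Jensen's
inequality $f_X(\sqrt h)\le\sqrt{f_X(h)}$. Since $h\ge\one$, this gives
\begin{equation}\label{eq:sqrt}
d(\sqrt h)^+\le d(h)^+ .
\end{equation}

We use the following consequence of the ellipsoid method~\cite[Theorem~4.3.13]{GLS88}. If a convex function on $\mathbb R^n$ can be evaluated to any
precision in polynomial time, then it can be minimized over the unit cube to within $\zeta$ in time polynomial in the input and $\log(1/\zeta)$.

\begin{lemma}\label{lem:lower}
Let $\one\le v\le b_R\one$ and $0<\zeta\le1/3$, and let $d_X(v)\le\zeta$ for all $X\in A$. In polynomial time one can compute $h$ with $\one\le h\le v$,
with $h=v$ outside~$A$, and with $|d_X(h)|\le6b_R\zeta$ for $X\in A$.
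\end{lemma}
\begin{proof}
The functions $\varphi_X(y)=\ln f_X(e^y)$ are convex, monotone and $2$-Lipschitz in the maximum norm, and they are nonnegative for $y\ge0$. Fix $y_X=\ln v_X$ outside~$A$. Minimize
\[
G(y)=\sum_{X\in A}y_X+\frac{|\Gamma|b_R+1}{\zeta}\,\max_{X\in A}\bigl(\varphi_X(y)-y_X-\zeta\bigr)^+
\]
to within $\zeta$ over the box $0\le y_X\le\ln v_X$ $(X\in A)$, which is a linear image of the unit cube. Since $G(\ln v)\le|\Gamma|b_R$, the result $y$ satisfies
$\varphi_X(y)-y_X\le2\zeta$ on~$A$. If $y_X>\varphi_X(y)+\zeta$ for some $X\in A$, then lowering $y_X$ to $\varphi_X(y)$ would stay in the box, would not increase the penalty, and would decrease $G$
by more than~$\zeta$. Hence $|\varphi_X(y)-y_X|\le2\zeta$ on~$A$. Round $y$ within the box by at most $\zeta/3$ so that $h=e^y$ has the stored form. Then
$|d_X(h)|\le h_X(e^{3\zeta}-1)\le6b_R\zeta$. \qed
\end{proof}

The algorithm calls $\mathrm{Lower}$ at most $|\Gamma|+R$ times. Start with $\zeta=\xi(6b_R)^{-|\Gamma|-R}$ and multiply $\zeta$ by $6b_R$ after each call. The
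hypothesis of Lemma~\ref{lem:lower} then always holds, by~\eqref{eq:sqrt} and because a newly ranked type has $d_X(h_j)<0$. So every call satisfies~\eqref{eq:lower}. The $c_j$ of a round
solve a triangular linear system whose entries have polynomial length. The whole algorithm therefore takes time polynomial in $|\Delta|$, $\log k$ and~$2^R$.

\subsection{Proof of Theorem~\ref{thm:main}}

When discussing round~$i$, we write $\lambda=\lambda_i$ and $b=b_i$, and we use $g,a,\Theta,c_j,h_j,m,h$ as in Section~\ref{sec:alg}. We also put $h_0=g$ and $c_0=1$. By
\eqref{eq:lower} and~\eqref{eq:sqrt}:
\begin{itemize}
\item $\lambda\one\ge h_0\ge h_1\ge\dots\ge h_m=h\ge\one$.
\item If $X$ is unranked in stage~$j$, then $(h_0)_X=\dots=(h_j)_X=\lambda$.
\item If $X$ was ranked before stage $j\ge1$, then $|d_X(h_j)|\le\xi$. If it was ranked in an earlier round, then also $d_X(h_0)\le\xi$.
\end{itemize}

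Fix an online scheduler~$\sigma$ and put
\[
p=\Pr[S^\sigma>k],\qquad \delta=p+\E[\tau]/b_R .
\]
For a nonnegative vector~$r$, charge $r_X$ for every execution of an $X$-task. Let $\|r\|$ be the expected charge of the first $\tau$ steps of~$\sigma$. This quantity is additive and monotone in~$r$.
We first bound the costs that $\sigma$ pays.

\begin{lemma}\label{lem:cost}
For $0\le i\le R$ we have
\begin{equation}\label{eq:gain}
\|d(g^{(i)})^+\|+g^{(i)}_{X_0}-1\le2b_i^2\delta .
\end{equation}
For $1\le i\le R$ we also have $\|d(h^{(i)})^-\|\le2b_i^2\delta$.
\end{lemma}
\begin{proof}
For $i=R$ the left side of~\eqref{eq:gain} is at most $\lambda_R^2\E[\tau]\le b_R\E[\tau]\le b_R^2\delta$. Assume~\eqref{eq:gain} for some $i\ge1$, and consider
\[
V(z)=\sum_{j=1}^mc_j\,(h_j^z-1).
\]
Let an $X$-task be executed in a pool with $|z|\le k$. By~\eqref{eq:drift} the drift of $V$ is $\sum_{j=1}^m\omega_jc_jd_X(h_j)$, where
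$\omega_j=h_j^{z-\ms X}$ and $b\ge\omega_1\ge\dots\ge\omega_m\ge1$.

Let $X$ be unranked in exactly the stages $1,\dots,l$, where $0\le l\le m$. By~\eqref{eq:greedy}, the partial sums of $c_jd_X(h_j)$ up to $l$ are at least~$-a_X$. Summation by parts gives
$\sum_{j=1}^l\omega_jc_jd_X(h_j)\ge-ba_X$. The terms with $j>l$ contribute at least $-\Theta b\xi$. If $l<m$, then $d_X(h)^+\le\xi$. If $l=m$ and $d_X(h)>0$, then
$d_X(h_j)\ge d_X(h)$ for all $j$ by monotonicity of~$f$, so the drift is at least $\Theta d_X(h)$. In every case the drift is at least
\[
\Theta\,d_X(h)^+-b\,a_X-2\Theta b\xi .
\]
Initially $V\ge\Theta(h_{X_0}-1)$. At time $\tau$ we have $V=0$ if the pool is empty, and $V\le\Theta b$ otherwise. Summing the drifts and dividing by~$\Theta$ gives
\begin{equation}\label{eq:step}
\|d(h)^+\|+h_{X_0}-1\le b\bigl(p+2\xi\,\E[\tau]\bigr)+b\|a\|/\Theta\le2b\delta .
\end{equation}
Since $b=b_{i-1}^2$, inequalities \eqref{eq:sqrt} and~\eqref{eq:step} give~\eqref{eq:gain} for $i-1$.

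Finally, the drift of $h^z$ is at most $b\,d_X(h)^+-d_X(h)^-$, and $h^z\ge1$. So
$\|d(h)^-\|\le b\|d(h)^+\|+h_{X_0}-1$, which is at most $2b^2\delta$ by~\eqref{eq:step}. \qed
\end{proof}

From now on $\sigma$ and $\pi$ run on the same random tree. Let $\hat r$ be the total charge of all its nodes. The next lemma transfers bounds from $\sigma$ to~$\pi$.

\begin{lemma}\label{lem:transfer}
Let $Y$ be a nonnegative process adapted to the execution under~$\pi$, with drift at most $r_X$ whenever an $X$-task is executed. Let its initial value $Y_0$ satisfy
$Y_0+\|r\|\le K\delta$, and let $0<\eta\le1$. Then, outside an event of probability at most $3\eta\delta$, the inequality $S^\sigma\le k$ implies that
$\hat r\le K/\eta$ and that $Y<K/\eta^2$ at all times.
\end{lemma}
\begin{proof}
If $S^\sigma\le k$, then $\sigma$ executes the whole tree in its first $\tau$ steps. So $\E[\hat r\,\one[S^\sigma\le k]]\le\|r\|$, and therefore
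\[
\Pr[S^\sigma\le k,\ \hat r>K/\eta]\le\eta\delta,\qquad \E[\min(\hat r,K/\eta)]\le\|r\|+pK/\eta .
\]
Stop $\pi$ when $Y\ge K/\eta^2$, or just before a step that would raise its accumulated charge above $K/\eta$. This is a stopping time, because the charge of a step is known before the step is made. The
charge up to this time is at most $\min(\hat r,K/\eta)$. By optional stopping and Markov's inequality, the stopped process reaches $K/\eta^2$ with probability at most
\[
\frac{Y_0+\|r\|+pK/\eta}{K/\eta^2}\le2\eta\delta .
\]
If $\hat r\le K/\eta$, the second reason for stopping never applies. The claim follows. \qed
\end{proof}

We apply the lemma once for each term of~\eqref{eq:tele}, with $\eta_i=2^{-i}/(6R)$ for $0\le i\le R$. All processes are frozen as soon as the pool $z$ of $\pi$ has more than $640Rk$ tasks. Until then, every
factor $v^{y-\ms X}$ that occurs below is at most $W=b_R^{640R}$. Note that $2W\xi\le1/b_R$.

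\emph{The term of round $i\ge1$.}
Let $A$ be the list at the end of the round. Let $y$ be the part of the pool that descends from the most recently executed task with type outside~$A$; if there is no such task, let $y=z$. When that task was
executed, the pool contained no type of~$A$. So all tasks outside $y$ have types outside~$A$, on which $g$ and $h$ agree. Put
\[
Y=\sum_{j=0}^mc_j\,(h_j^y-h^y)\ \ge\ g^y-h^y\ \ge\ (g/h)^z-1\ \ge\ 0 .
\]
We bound the drift of $Y$ when $\pi$ executes an $X$-task. There are three cases.
\begin{itemize}
\item $X\notin A$. Then $y$ is replaced by the children of the task, and $g_X=h_X$. The expected new value of $Y$ is
\[
\sum_{j=0}^mc_j\bigl(f_X(h_j)-f_X(h)\bigr)\le(\Theta+1)\bigl(f_X(g)-f_X(h)\bigr)\le(\Theta+1)\bigl(a_X+d_X(h)^-\bigr).
\]
\item $X$ was ranked in an earlier round. Then $d_X(h_j)\le\xi$ for all $j\ge0$, and $d_X(h)\ge-\xi$. The drift is at most $2(\Theta+1)W\xi$.
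\item $X$ was appended after stage $l$ of this round. By the priority rule, all types in the pool were unranked in stage~$l$. So
$h_j^{y-\ms X}=\lambda^{|y|-1}$ for $j\le l$. Since \eqref{eq:greedy} was tight for~$X$, the terms $c_jh_j^y$ with $j\le l$ have total drift
\[
\lambda^{|y|-1}\Bigl(d_X(g)+\sum_{j=1}^lc_jd_X(h_j)\Bigr)=\lambda^{|y|-1}\bigl(d_X(g)-a_X\bigr)\le0 .
\]
The other terms contribute at most $2(\Theta+1)W\xi$.
\end{itemize}
So we may take $r=(\Theta+1)\bigl(a+d(h)^-+\one/b_R\bigr)$. We have $Y_0\le(\Theta+1)(g_{X_0}-1)$ and $b\ge16$. Lemma~\ref{lem:cost} therefore gives
\[
Y_0+\|r\|\le(2b^2+1)(4b^2+1)\,\delta\le b^5\delta .
\]
With $K=b^5$, the conclusion of Lemma~\ref{lem:transfer} yields $(g/h)^z\le1+36R^24^ib^5\le64^Rb^6$. As $\log_{\lambda_0}2\le k+1\le2k$, this means
\begin{equation}\label{eq:level}
\log_{\lambda_i}\bigl(g^{(i)}/h^{(i)}\bigr)^z\le24k+2^{-i}\cdot12Rk .
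\end{equation}

\emph{The last term.}
Let $g=g^{(0)}$ and $r=d(g)^+$. Let $Q$ be the charge accumulated by $\pi$ so far, and put $Y=(g^z-1)e^{-Q}$. By~\eqref{eq:drift},
\[
\E[g^{z'}-1]\le(g^z-1)(1+r_X)+r_X ,
\]
so the drift of $Y$ is at most~$r_X$. By~\eqref{eq:gain} we may take $K=2b_0^2=32$. The conclusion of Lemma~\ref{lem:transfer} yields $Q\le192R$ and
$g^z\le1+1152R^2e^{192R}\le e^{200R}$. As $\log_{\lambda_0}e\le3k$, this means
\begin{equation}\label{eq:last}
\log_{\lambda_0}\bigl(g^{(0)}\bigr)^z\le600Rk .
\end{equation}

The exceptional events have total probability at most $3\delta\sum_i\eta_i\le\delta/R$. Suppose that none of them occurs and that $S^\sigma\le k$. Then \eqref{eq:tele}, \eqref{eq:level} and~\eqref{eq:last} give
$|z|\le636Rk$ at all times up to and including the moment of freezing. So that moment never comes. Hence
$\Pr[S^\pi>640Rk]\le p+\delta/R$, which implies the theorem. \qed

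\section{Proofs of Section~\ref{sec:exp}}

\subsection{Proof of Theorem~\ref{thm:exp}}

The vector of expected completion times is $(I-M)^{-1}\one$, with $M$ as in the proof of Proposition~\ref{prop:tau}. So $U$ can be computed in polynomial time, and $\log U$ is polynomially bounded in~$|\Delta|$. Put
\[
R=\lceil\log_2\log_2(4U)\rceil+1,\qquad J=\lceil3\log_2U\rceil,\qquad m_j=640R\,2^j .
\]
For $0\le j\le J$, let $\pi_j$ be the scheduler of Theorem~\ref{thm:main} for $k=2^j$. These schedulers are computed in polynomial time. Since $4^{2^R}\ge U^4$, every online $\sigma$ satisfies
\begin{equation}\label{eq:scale}
\Pr[S^{\pi_j}>m_j]\le2\Pr[S^\sigma>2^j]+U^{-3}.
\end{equation}

To run a task \emph{at level} $j\le J$, execute its subtree according to $\pi_j$ until the subtree is finished or has $m_j+1$ pending tasks. In the latter case run these tasks, one after the other, at level $j+1$. At level
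$J+1$ use $\pi_J$ without a threshold. The scheduler $\pi^*$ runs the root at level~$0$.

A priority scheduler executes the nodes of a subtree in the same relative order whether or not other tasks are present. So level $j+1$ is reached only if $S^{\pi_j}>m_j$ on the whole tree. In particular, level $J+1$ is reached only if
$T>U^3$. Each level $j\le J$ holds at most $m_j+1$ tasks at a time, and the pool never has more than $T$ tasks. Thus
\[
S^{\pi^*}\le m_0+1+\sum_{j=0}^{J-1}(m_{j+1}+1)\,\one[S^{\pi_j}>m_j]+T\,\one[T>U^3].
\]
To bound the last term, count ordered pairs of nodes by their last common ancestor. Each node accounts for at most $2U+2U^2\le4U^2$ pairs in expectation. So $\E[T^2]\le4U^3$, and the last term has expectation at most~$4$.

Finally, $\sum_j2^j\Pr[S^\sigma>2^j]\le2\,\E[S^\sigma]$, and $\sum_{j<J}2^jU^{-3}\le2$, and $\E[S^\sigma]\ge1$. With~\eqref{eq:scale} we obtain
$\E[S^{\pi^*}]=O(R)\cdot\E[S^\sigma]$ for every online~$\sigma$, with an absolute constant. \qed

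\end{document}
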